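# Decentralized Q-Learning Plays an Equilibrium in All Zero-sum Markov Games Only with On-Policy Backups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the strategies that are actually played under the decentralized Q-learning dynamics of Sayin, Zhang, Leslie, Başar and Ozdaglar in discounted zero-sum Markov games. In these dynamics an agent values a state by averaging her local Q-function under her own Boltzmann strategy. We ask whether this *on-policy backup* can be replaced by the maximum of classical Q-learning, the log-sum-exp of soft Q-learning, or another rule that commutes with shifts and changes of units. These backups all agree as the temperature vanishes. With each of them, the value estimates and the averaged strategies approach equilibrium. We prove that the *played* strategies approach equilibrium in every game if and only if both agents use the on-policy backup, up to an additive constant. For any other choice there is a three-state game in which, almost surely, play is exploitable by a fixed amount at all late stages. For the maximum and the log-sum-exp, such games exist at every positive discount factor. We also determine, within a factor of two, how far a backup can safely depart from the on-policy one.

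## 1 Introduction

A basic goal of multi-agent reinforcement learning is to understand when agents who see only their own actions and rewards come to play an equilibrium. For zero-sum Markov games [Shapley, 1953], Sayin et al. [2021] gave a simple learning rule of this kind. Each agent plays a Boltzmann response to a local Q-function and slowly updates an estimate of the value of each state. As the temperature $\tau$ decreases to zero, the value estimates converge to the equilibrium values, and weighted averages of past strategies approach equilibrium.

One detail of this rule is unusual. The value of a state is moved toward the Boltzmann average of the local Q-function, as in Expected Sarsa [van Seijen et al., 2009]. Classical Q-learning would use the maximum [Watkins and Dayan, 1992], and soft Q-learning would use the log-sum-exp [Haarnoja et al., 2017]. Single-agent theory favors these alternatives, because they are non-expansive and the Boltzmann average is not [Asadi and Littman, 2017]. The three targets differ by $O(\tau)$, and the analysis of Sayin et al. tolerates errors of that order. *Does the choice of backup matter when the temperature vanishes?*

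It does. An off-policy backup pays each agent a private bonus of order $\tau$, and her opponent is not charged for it. The agents thereby acquire a small common interest. The force that damps oscillations in zero-sum play is also of order $\tau$, so cooling does not change which of the two effects is stronger.

**Contributions.** We let each agent choose her own backup. We measure the departure from the on-policy backup by one number $\kappa$, defined in (5), and prove the following.

- If $\kappa>4$, there is a three-state game in which the Nash gap of the played strategies is eventually bounded away from zero. This holds for the stochastic algorithm itself, with probability one, from every initialization. Neither the game nor the bound depends on the cooling schedule.
- If $\kappa<2$, the Nash gap of the played strategies is $O(\tau)$ in every game that satisfies a reachability condition.
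- Consequently, the on-policy backup is the only one that works in all games. One off-policy agent is enough to cause failure.
- The failure is invisible in the limits of the values and of the averaged strategies, which are correct for every backup.

The strongest known guarantees for played strategies in this feedback model concern algorithms with a separate policy update [Cai et al., 2023, Chen et al., 2024, Zhang, 2026]. Those works design algorithms with polynomial rates, whereas we characterize which value updates converge at all. To our knowledge, it was not known that the backup affects convergence at vanishing temperature. §A discusses related work and credits the techniques we borrow.

**Organization.** §2 defines the dynamics, §3 states the results, §4 describes the three-state game, and §5 concludes. All proofs are in the supplementary material.

**Notations.** Superscripts index players, and $-i$ is the opponent of $i$. The simplex in $\mathbb R^m$ is $\Delta_m$, $|\cdot|$ is the Euclidean norm, and $H$ is the entropy. We write $\Lambda(\theta)=\log\sum_a e^{\theta[a]}$, and $\sigma=\nabla\Lambda$ is the softmax map. For a function $\varphi$, $\operatorname{osc}\varphi=\max\varphi-\min\varphi$.

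## 2 Decentralized Q-learning with General Backups

Consider a two-player zero-sum Markov game with finite state set $S$, transition kernel $p$, discount factor $\gamma\in[0,1)$, and rewards $r^1_s=-r^2_s$ bounded in absolute value by $R>0$. Each player has at most $m$ actions at each state, where $m\ge4$. We number the actions and regard mixed actions as points of $\Delta_m$.

Let $v^i_\pi$ be the value function of player $i$ under a stationary profile $\pi$, and let $v^1_*=-v^2_*$ be the equilibrium values. The *Nash gap* is
$$\operatorname{Gap}(\pi)=\max_{s\in S}\sum_{i=1,2}\max_{\tilde\pi^i}v^i_{\tilde\pi^i,\pi^{-i}}(s).$$
It is nonnegative, and it vanishes exactly when $\pi$ is an equilibrium from every initial state.

### 2.1 Backups

A backup turns a local Q-vector $q$ and a temperature $\tau$ into a value $B(q,\tau)$. We require that $B(q+t\mathbf 1,\tau)=B(q,\tau)+t$ for real $t$, and that $B(tq,t\tau)=tB(q,\tau)$ for $t>0$. Put $\pi=\sigma(q/\tau)$. Then $(B-\pi\cdot q)/\tau$ depends only on $q/\tau$ modulo constants, that is, only on $\pi$. Hence
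$$B(q,\tau)=\pi\cdot q+\tau\varphi(\pi).\tag{1}$$
We call $\varphi$ the *bonus*, and we assume that it is a continuous function on $\Delta_m$.

| Backup | $B(q,\tau)$ | $\varphi(\pi)$ |
|---|---|---|
| On-policy | $\pi\cdot q$ | $0$ |
| Log-sum-exp | $\tau\Lambda(q/\tau)$ | $H(\pi)$ |
| Maximum | $\max_a q[a]$ | $H(\pi)+\log\max_a\pi[a]$ |

When every action set has $m$ elements, the mellowmax backup of Asadi and Littman [2017] has bonus $H-\log m$.

### 2.2 Learning dynamics

Stages are indexed by $k\ge1$. Let $\#_ks$ be one plus the number of visits to $s$ before stage $k$. Player $i$ has a backup $B^i$ with bonus $\varphi^i$, and she keeps estimates $\hat q^i_{s,k}$ and $\hat v^i_{s,k}$. Her *played strategy* is
$$\bar\pi^i_{s,k}=\sigma\big(\hat q^i_{s,k}/\tau_{\#_ks}\big).$$
At stage $k$, write $s=s_k$ and $c=\#_ks$. She independently draws $a\sim\bar\pi^i_{s,k}$, receives $r^i_k$, observes $s_{k+1}$, and sets
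$$\hat q^i_{s,k+1}[a]=\hat q^i_{s,k}[a]+\min\Big\{1,\frac{\alpha_c}{\bar\pi^i_{s,k}[a]}\Big\}\Big(r^i_k+\gamma\hat v^i_{s_{k+1},k}-\hat q^i_{s,k}[a]\Big),\tag{2}$$
$$\hat v^i_{s,k+1}=\hat v^i_{s,k}+\beta_c\Big(B^i(\hat q^i_{s,k},\tau_c)-\hat v^i_{s,k}\Big).\tag{3}$$
Her *averaged strategy* is updated by $\hat\pi^i_{s,k+1}=\hat\pi^i_{s,k}+\alpha_c(\bar\pi^i_{s,k}-\hat\pi^i_{s,k})$. All other entries stay unchanged. The case $\varphi^1=\varphi^2=0$ is the dynamics of Sayin et al. [2021].

Let $D=(R+\gamma\tau_1\max_i\|\varphi^i\|_\infty)/(1-\gamma)$. The initial estimates are arbitrary in $[-D,D]$. By induction, $\|\hat q^i_{s,k}\|_\infty\le D$ and $|\hat v^i_{s,k}|\le D+\tau_1\|\varphi^i\|_\infty$ at all stages.

The estimates define a *stage game* at each state, with payoff matrices
$$Q^i_{s,k}[a^i,a^{-i}]=r^i_s(a^1,a^2)+\gamma\sum_{s'}p(s'|s,a^1,a^2)\,\hat v^i_{s',k}.\tag{4}$$
Its common-interest part is $\bar Q_{s,k}=Q^1_{s,k}+(Q^2_{s,k})^T$.

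## 3 Convergence Results

Call a sequence $\{b_c\}$ *slow* if it is positive, non-increasing, and satisfies $b_c/b_{c+1}=1+O(1/(c\log c))$.

**Assumption 1.** *The step sizes are $\alpha_c=c^{-\rho_\alpha}$ and $\beta_c=c^{-\rho_\beta}$, with $1/2<\rho_\alpha<\rho_\beta\le1$. The sequence $\{\tau_c\}$ is slow.*

**Assumption 2.** *(i) Every state can be reached from every other with positive probability under some choice of actions. (ii) $\tau_c\log c\to\infty$.*

**Assumption 2′.** *(i) There are $n$ and $\underline p>0$ such that, from any state and however the players behave, each state is visited within $n$ stages with probability at least $\underline p$. (ii) The sequence $\alpha_c^\rho e^{4D/\tau_c}$ is bounded for some $\rho\in(0,2-1/\rho_\alpha)$.*

Throughout, Assumption 1 holds together with either Assumption 2 or Assumption 2′. This covers all three example schedules of Sayin et al. [2021]. Assumption 2 also permits vanishing temperatures such as $\tau_c=1/\sqrt{\log(c+1)}$.

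The quantity that governs the played strategies is
$$\kappa=\frac{\gamma}{1-\gamma}\cdot\frac{\operatorname{osc}\varphi^1+\operatorname{osc}\varphi^2}{2}.\tag{5}$$
It bounds the distance of the stage games from constant-sum games, in units of the temperature.

**Proposition 1.** *There is a constant $\bar\varphi$, depending only on the bonuses, such that almost surely every entry of every $\bar Q_{s,k}$ is within $(\kappa+o(1))\tau_k$ of $\gamma\bar\varphi\tau_k/(1-\gamma)$.*

The guarantees for values and averaged strategies hold for every backup. Below, $K$ denotes a constant that depends only on $m,\gamma,\varphi^1,\varphi^2$.

**Proposition 2.** *For any backups, almost surely, for all $i$, all $s$ and all large $k$,*
$$|\hat v^i_{s,k}-v^i_*(s)|\le K\tau_k\qquad\text{and}\qquad\operatorname{Gap}(\hat\pi_k)\le K\tau_k .$$

Our main theorem shows that the played strategies behave differently.

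**Theorem 1.** *Fix $m\ge4$, $\gamma$, and the two backups.*

*(a) If $\kappa<2$, then almost surely $\operatorname{Gap}(\bar\pi_k)\le K\tau_k$ for all large $k$.*

*(b) If $\kappa>4$, there exist a three-state game with $R=2$ that satisfies Assumptions 2(i) and 2′(i), and constants $\delta,\tau_*>0$, with the following property. For every initialization, and every schedule that satisfies Assumption 1, either 2(ii) or 2′(ii), and $\lim_c\tau_c<\tau_*$,*
$$\liminf_{k\to\infty}\operatorname{Gap}(\bar\pi_k)\ge\delta\qquad\text{almost surely.}$$
*The constant $\delta$ depends only on $\kappa$.*

Part (a) follows from Proposition 1, because for $\kappa<2$ the entropy outweighs the common interest. Part (b) needs more than linear instability of a rest point. The nonlinear terms of the dynamics have size $1/\tau$, so linearization leaves open the possibility of oscillations whose amplitude vanishes with $\tau$. We choose a game whose dynamics split into two coupled oscillators and show that their frequencies lock. This yields a repelling region whose size is independent of $\tau$. A submartingale argument then shows that sampling noise drives the iterates out of that region for good.

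**Corollary 1.** *Fix a schedule that satisfies Assumptions 1 and 2(ii), with $\tau_c\to0$, and consider games that satisfy Assumption 2(i).*

*(a) We have $\operatorname{Gap}(\bar\pi_k)\to0$ almost surely in every such game with at most $m$ actions, for every discount factor, if and only if $\varphi^1$ and $\varphi^2$ are both constant.*

*(b) Suppose each player uses a backup from the table, and at least one uses the maximum or the log-sum-exp. For every $\gamma\in(0,1)$ there is a three-state game in which $\liminf_k\operatorname{Gap}(\bar\pi_k)>0$ almost surely.*

*(c) Four actions per state suffice if both players use the maximum and $\gamma\ge0.9$, or if both use the log-sum-exp or mellowmax and $\gamma\ge0.75$.*

## 4 The Three-state Game

The states are $o$, $+$ and $-$. The parameters are $\zeta,\eta\in(0,1)$ and four interior points $x^1_\pm,x^2_\pm$ of $\Delta_m$. Let
$$J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

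At state $o$, each player chooses $a^i\in\{-1,1\}^2$. Rewards and transitions are
$$r^i_o=(a^i)^TJa^{-i},\qquad p(\pm\,|\,o,a^1,a^2)=\tfrac12\pm\tfrac\zeta4\,a^1\cdot a^2 .$$
This is a four-action version of rock–paper–scissors. Equal actions make state $+$ more likely, and opposite actions make state $-$ more likely.

At state $\pm$, each player has $m$ actions, and the reward matrix of player 1 is
$$M_\pm=\big(I-\mathbf 1(x^1_\pm)^T\big)\big(I-x^2_\pm\mathbf 1^T\big).$$
Whatever the actions, the game moves to $o$ with probability $\eta$ and otherwise stays where it is.

All rewards lie in $[-2,2]$, and both reachability conditions hold. Each reward matrix has value zero, so $v^i_*\equiv0$. In particular, the states $+$ and $-$ are equally good for both players.

We will take $x^i_+$ near a maximizer of $\varphi^i$ and $x^i_-$ near a minimizer. A player with a nonconstant bonus then overvalues $+$ relative to $-$ by an amount proportional to $\tau$. This gives her a slight preference for ties at $o$, which sustains the oscillation.

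## 5 Concluding Remarks

Backups that coincide at zero temperature can produce different limiting play in zero-sum Markov games. Among the backups (1), only the on-policy one always leads to equilibrium play. It follows that no analysis which treats all $O(\tau)$ errors in the value target as harmless can prove convergence of the played strategies.

Our results leave the range $2\le\kappa\le4$ open, and we have not optimized $\delta$. The counterexample uses two oscillators with the same natural frequency, so it makes no claim about generic games.

---

# Supplementary Material

## A Related Work

### A.1 Played strategies in zero-sum games

In zero-sum matrix games at a fixed temperature, Leslie and Collins [2005] proved that the played strategies of individual Q-learning converge. With a single state, the backup only shifts all payoffs by a common amount, so our question does not arise.

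For Markov games, Cai et al. [2023] and Chen et al. [2024] obtained polynomial last-iterate rates for algorithms with explicit policy updates. Zhang [2026] improved the rate to $\tilde O(k^{-1/4})$. Donmez et al. [2026] proved convergence of an actor–critic method to approximate equilibrium. Their numerical comparison evaluates decentralized Q-learning through its averaged play.

Entropy-regularized methods such as that of Cen et al. [2021] add a player's own entropy and subtract her opponent's. This keeps the game zero-sum, but it uses information that a decentralized agent does not have. Theorem 1(b) shows what can happen when the second term is dropped.

### A.2 Techniques

The averaging of (2) over actions is due to Leslie and Collins [2005]. Tracking the sum of the two value estimates comes from Sayin et al. [2021, 2022], and relation (10) below comes from the former paper. Lemma 2 is a variant of the argument of Tsitsiklis [1994].

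The relative-entropy Lyapunov function in Lemma 4 is that of Leonardos et al. [2021]. Hussain et al. [2023] used it to prove convergence to a neighborhood of equilibrium in nearly zero-sum games. We study the borderline regime, in which the distance from zero-sum is proportional to the temperature.

It is classical that rewarding ties destabilizes rock–paper–scissors; see Benaïm et al. [2009]. Also classical are the Hamiltonian structure of zero-sum learning [Hofbauer, 1996], angle coordinates and averaging [Arnold, 1989], and the principle that noise avoids unstable points [Pemantle, 1990]. Our vector field is unbounded as $\tau\to0$, so we prove the required forms of the last two directly.

## B Preliminaries on Stochastic Approximation

Either temperature condition gives
$$e^{2D/\tau_c}=O(c^\nu)\ \text{ for some }\nu<\rho_\alpha-\tfrac12,\qquad\text{and hence}\qquad 1/\tau_c=O(\log c).\tag{6}$$
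A quantity is *negligible* if it is almost surely $O((\log k)^{-N})$ for every $N$. We write $\mathsf e$ for any negligible quantity. By (6), dividing by a power of $\tau_k$ preserves negligibility.

**Lemma 1.** *Almost surely, for every state $s$, $\log\#_ks/\log k\to1$, and $b_{\#_ks}/b_k\to1$ for every slow sequence $b$. Between the $c$-th and $(c+1)$-th visits to $s$, every value estimate changes by $\alpha_c\mathsf e$. Also, $\tau_c-\tau_{c+1}=\alpha_c\mathsf e$.*

*Proof.* Under Assumption 2, every action has probability at least $m^{-1}e^{-2D/\tau_{2k}}=k^{-o(1)}$ up to stage $2k$. So under either assumption there is an $n$ such that each block of $n$ stages in $[k,2k]$ visits $s$ with conditional probability at least $k^{-o(1)}$.

For $\varepsilon\in(0,1)$, the probability of no visit in $(k,k+k^\varepsilon]$ is therefore at most $\exp(-k^{\varepsilon-o(1)})$. By the Borel–Cantelli lemma, all late intervals of this form contain a visit. Thus $k^{1-\varepsilon}/2\le\#_ks\le k$ eventually, which proves the first claim.

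For the second claim, $\log(b_{\#_ks}/b_k)=O\big(\sum_{c=\#_ks}^k1/(c\log c)\big)\to0$.

Between visits, a value estimate moves by $O(k^{\varepsilon-(1-\varepsilon)\rho_\beta})$, while $\alpha_c\ge k^{-\rho_\alpha}$. For small $\varepsilon$ the ratio decays polynomially. Finally, $\tau_c-\tau_{c+1}=O(1/c)$ and $\rho_\alpha<1$. ∎

In particular, negligibility means the same in terms of $c$ as in terms of $k$.

**Lemma 2.** *Let $\lambda_c$ be $\alpha_c$ or $\beta_c$, let $\gamma'\in[0,1)$, and let $b$ be slow. Let $s$ range over a set of states. Suppose that the real number $x_{s,k}$ changes only at visits to $s$, and that at all late visits, with $c=\#_ks$,*
$$x_{s,k+1}\le(1-\lambda_c)x_{s,k}+\lambda_c\Big(\gamma'\max_{s'}[x_{s',k}]_++e_k\Big).$$
*If $\limsup_k[e_k]_+/b_k\le L$, then $\limsup_k x_{s,k}/b_k\le L/(1-\gamma')$. If $e_k$ is negligible, so is $[x_{s,k}]_+$.*

*Proof.* Put $y_{s,k}=[x_{s,k}]_+/b_{\#_ks}$ and $Y_k=\max_sy_{s,k}$, and fix $\varepsilon\in(0,1-\gamma')$. We have $b_c/b_{c+1}=1+o(\lambda_c)$. Together with Lemma 1, this gives at late visits
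$$y_{s,k+1}\le(1-\lambda_c)y_{s,k}+\lambda_c\big((\gamma'+\varepsilon)Y_k+L+\varepsilon\big).$$
Hence $Y_{k+1}\le\max\{Y_k,(L+\varepsilon)/(1-\gamma'-\varepsilon)\}$, so $Y_k$ is bounded. Since $\sum_c\lambda_c=\infty$, we obtain $\limsup Y_k\le(\gamma'+\varepsilon)\limsup Y_k+L+\varepsilon$. Now let $\varepsilon\to0$. For the last claim, take $b_k=(\log(k+1))^{-N}$. ∎

When a state is fixed, we write $q^i_c,\pi^i_c,\hat\pi^i_c,Q^i_c$ for its local Q-estimate, played strategy, averaged strategy and stage matrix at the $c$-th visit. Let $\mathcal F_c$ be the history just before actions are drawn at that visit. By (6), the truncation in (2) is inactive beyond a deterministic index. From then on,
$$q^i_{c+1}=q^i_c+\alpha_c\big(Q^i_c\pi^{-i}_c-q^i_c+\omega^i_c\big),\qquad\mathbb E[\omega^i_c\mid\mathcal F_c]=0,\quad|\omega^i_c|=O(c^\nu).\tag{7}$$
A dot denotes differentiation along the o.d.e.
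$$\dot q^i=Q^i\sigma(q^{-i}/\tau)-q^i,\tag{8}$$
with $(Q^1,Q^2,\tau)$ frozen at their current values.

**Lemma 3.** *There is a sequence $\tilde q_c=q_c+\mathsf e$ such that $\tilde q^i_{c+1}-\tilde q^i_c=\alpha_c(Q^i_c\pi^{-i}_c-q^i_c)$ for large $c$.*

*Moreover, let $V_c(q^1,q^2)$ be smooth, possibly random, functions. Suppose that, within distance $(\log c)^{-2}$ of $q_c$, their first two derivatives are bounded by powers of $\log c$ and $V_{c+1}-V_c=\alpha_c\mathsf e$. Then $X_c=V_c(\tilde q_c)$ satisfies*
$$X_c=V_c(q_c)+\mathsf e,\qquad X_{c+1}-X_c=\alpha_c\big(\dot V_c(q_c)+\mathsf e\big).$$

*Proof.* Take $0<\varepsilon<\rho_\alpha-\nu-1/2$. The martingale $\sum_cc^\varepsilon\alpha_c\omega_c$ is bounded in $L^2$, so it converges almost surely. Summation by parts gives $\sum_{j\ge c}\alpha_j\omega_j=O(c^{-\varepsilon})$. Set $\tilde q_c=q_c+\sum_{j\ge c}\alpha_j\omega_j$. The claims about $X_c$ follow from Taylor's formula. ∎

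We also use the following *barrier principle*. Suppose that $X_{c+1}-X_c\to0$. Suppose also that, for some $\varepsilon>0$ and all large $c$, $X_c\ge L$ implies $X_{c+1}-X_c\le-\varepsilon\alpha_c$. Then $\limsup_cX_c\le L$. Indeed, $X_c$ falls below $L$ infinitely often, and afterwards it exceeds $L$ by at most one increment.

## C Proofs of Propositions 1 and 2

In §C and §D, $A\lesssim\tau$ means that $\limsup A/\tau_k$ is almost surely at most a constant depending only on $m,\gamma,\varphi^1,\varphi^2$.

**Proof of Proposition 1.** Fix a state $s$, and apply Lemma 3 to $V_c=\sum_i\tau_c\Lambda(q^i/\tau_c)$. This gives a bounded sequence $X_{s,c}$ with
$$\frac{X_{s,c+1}-X_{s,c}}{\alpha_c}=(\pi^1_c)^T\bar Q_c\pi^2_c-\sum_i\pi^i_c\cdot q^i_c+\mathsf e.\tag{9}$$
Let $\bar\varphi=\frac12\sum_i(\max\varphi^i+\min\varphi^i)$. With $c=\#_ks$, define
$$x_{s,k}=\hat v^1_{s,k}+\hat v^2_{s,k}+\frac{\beta_c}{\alpha_c}X_{s,c}-\frac{\bar\varphi\,\tau_c}{1-\gamma}.$$
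The ratio $\beta_c/\alpha_c$ is negligible, its increments are $\beta_c\mathsf e$, and $\tau_c-\tau_{c+1}=o(\beta_c\tau_c)$. In the increment of $x_{s,k}$, the terms $\pi^i_c\cdot q^i_c$ from (3) and (9) cancel.

The rewards sum to zero. Hence $(\pi^1_c)^T\bar Q_c\pi^2_c=\gamma\sum_{s'}P_k(s')(\hat v^1_{s',k}+\hat v^2_{s',k})$, where $P_k$ is the conditional law of the next state. Using Lemma 1, we obtain at each visit
$$x_{s,k+1}=(1-\beta_c)x_{s,k}+\beta_c\Big(\gamma\sum_{s'}P_k(s')x_{s',k}+\tau_c\big(\varphi^1(\pi^1_c)+\varphi^2(\pi^2_c)-\bar\varphi\big)+o(\tau_k)\Big).$$
Lemma 2, applied to $|x_{s,k}|$, yields
$$\limsup_k\frac{|x_{s,k}|}{\tau_k}\le\frac{\operatorname{osc}\varphi^1+\operatorname{osc}\varphi^2}{2(1-\gamma)}.$$
Each entry of $\bar Q_{s,k}$ is $\gamma$ times an average of the sums $\hat v^1_{s',k}+\hat v^2_{s',k}$, and the proposition follows. We also record that $|\hat v^1_{s,k}+\hat v^2_{s,k}|\lesssim\tau$. ∎

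**Proof of Proposition 2.** By Lemmas 1 and 3, the vector $y_c=\tilde q^i_c-Q^i_c\hat\pi^{-i}_c$ satisfies $y_{c+1}=(1-\alpha_c)y_c+\alpha_c\mathsf e$. Lemma 2 gives
$$q^i_c=Q^i_c\hat\pi^{-i}_c+\mathsf e.\tag{10}$$
Therefore $\max_aq^i_c[a]$ is at least the minimax value of $Q^i_c$, up to a negligible error. By Shapley's equation, this value is at least $v^i_*(s)-\gamma\max_{s'}[v^i_*(s')-\hat v^i_{s',k}]_+$. In addition,
$$B^i(q,\tau)\ge\max_aq[a]-\tau(\log m+\|\varphi^i\|_\infty).$$
Applying Lemma 2 to (3), we get $v^i_*(s)-\hat v^i_{s,k}\lesssim\tau$ for both players. Since $v^1_*+v^2_*=0$ and $\hat v^1_{s,k}+\hat v^2_{s,k}\lesssim\tau$, it follows that $|\hat v^i_{s,k}-v^i_*(s)|\lesssim\tau$.

Let $Q^i_{s,*}$ be the matrix (4) with $v^i_*$ in place of the estimates. For any stationary profile $\pi$,
$$\max_s\sum_i\max_a\,(Q^i_{s,*}\pi^{-i}_s)[a]\le\varepsilon\quad\Longrightarrow\quad\operatorname{Gap}(\pi)\le\frac{2\varepsilon}{1-\gamma}.\tag{11}$$
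Indeed, the $i$-th summand is at least $v^i_*(s)$, and these two lower bounds sum to zero. So the $i$-th summand is at most $v^i_*(s)+\varepsilon$. The best-response Bellman operator against $\pi^{-i}$ therefore maps $v^i_*+\varepsilon/(1-\gamma)$ below itself, which proves (11).

Since $\tau\Lambda(q/\tau)=\pi\cdot q+\tau H(\pi)$, equation (9) and Proposition 1 give $X_{s,c+1}\le(1-\alpha_c)X_{s,c}+\alpha_ce_c$ with $e_c\lesssim\tau$. By Lemma 2,
$$\sum_i\max_aq^i_c[a]\le X_{s,c}+\mathsf e\lesssim\tau .$$
The entries of $Q^i_c$ and $Q^i_{s,*}$ differ by $\lesssim\tau$. Hence (10) and (11) give $\operatorname{Gap}(\hat\pi_k)\lesssim\tau$. ∎

## D Convergence Analysis: Proof of Theorem 1(a)

A *logit equilibrium* of a stage game is a pair with $\pi^i=\sigma(Q^i\pi^{-i}/\tau)$ for both players. One exists by Brouwer's theorem.

**Lemma 4.** *Fix a state and $\kappa'\in[0,2)$. Suppose that, for all large $c$, the entries of $\bar Q_c$ are within $\kappa'\tau_c$ of a common number. Then the stage game eventually has a unique logit equilibrium $\pi_{*,c}$, and*
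$$\pi^i_c=\pi^i_{*,c}+\mathsf e,\qquad q^i_c=Q^i_c\pi^{-i}_{*,c}+\mathsf e.$$

*Proof.* For interior profiles $\pi$ and $\tilde\pi$, let
$$\mathcal J(\pi,\tilde\pi)=\sum_i(\pi^i-\tilde\pi^i)\cdot(\log\pi^i-\log\tilde\pi^i).$$
Pinsker's inequality gives $\mathcal J\ge\sum_i\|\pi^i-\tilde\pi^i\|_1^2$. Constant matrices annihilate differences of probability vectors, so
$$\tau_c^{-1}(\pi^1-\tilde\pi^1)^T\bar Q_c(\pi^2-\tilde\pi^2)\le\tfrac{\kappa'}2\,\mathcal J(\pi,\tilde\pi).\tag{12}$$
Let $\pi$ be a logit equilibrium for $(Q_c,\tau_c)$, and let $\tilde\pi$ be one for any $(\tilde Q,\tilde\tau)$. Substituting the equilibrium equations into $\mathcal J$ and using (12) gives
$$(1-\kappa'/2)\,\mathcal J\le\sqrt{2\mathcal J}\,\max_i\|Q^i_c/\tau_c-\tilde Q^i/\tilde\tau\|_{\max}.$$
This proves uniqueness. With Lemma 1, it also shows that $\pi_{*,c}$ and $q^i_{*,c}:=Q^i_c\pi^{-i}_{*,c}$ have increments $\alpha_c\mathsf e$.

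Lemma 3 thus applies to
$$V_c(q)=\sum_i\Big[\Lambda(q^i/\tau_c)-\Lambda(q^i_{*,c}/\tau_c)-\pi^i_{*,c}\cdot(q^i-q^i_{*,c})/\tau_c\Big]=\sum_i\mathrm{KL}\big(\pi^i_{*,c}\,\|\,\sigma(q^i/\tau_c)\big).$$
By (12),
$$\dot V_c=\tau_c^{-1}(\pi^1-\pi^1_{*,c})^T\bar Q_c(\pi^2-\pi^2_{*,c})-\mathcal J(\pi,\pi_{*,c})\le-(1-\kappa'/2)V_c .$$
Lemma 2 with $\gamma'=\kappa'/2$ shows that $V_c(q_c)$ is negligible. By Pinsker's inequality, so is $\pi_c-\pi_{*,c}$. Finally, $y_c=\tilde q_c-q_{*,c}$ satisfies $y_{c+1}=(1-\alpha_c)y_c+\alpha_c\mathsf e$, so it is negligible too. ∎

If $\kappa<2$, Proposition 1 allows us to apply Lemma 4 at every state. Hence
$$\sum_i\max_a\,(Q^i_c\pi^{-i}_c)[a]\le(\pi^1_{*,c})^T\bar Q_c\pi^2_{*,c}+2\tau_c\log m+\mathsf e\lesssim\tau .$$
Proposition 2 and (11) now give Theorem 1(a). ∎

## E Non-convergence Analysis: Proof of Theorem 1(b)

We use the game of §4. Fix $\mu>0$ such that $4(1+2\mu)<\kappa$ and $\mu$ is smaller than an absolute constant determined by the estimates below. From §E.2 onward, $C$ and the constants in $O(\cdot)$ are absolute, except in bounds stated in terms of $c$, which may depend on the schedule.

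### E.1 The side states create a common interest

By (5), we can choose interior points with $\varphi^i(x^i_+)\ge\varphi^i(x^i_-)$, and then $\zeta\in(0,1)$, such that the numbers
$$g^i_*=\frac{\gamma\zeta}{4(1-\gamma)}\big(\varphi^i(x^i_+)-\varphi^i(x^i_-)\big)$$
have mean $1+2\mu$. Put $d_*=(g^1_*-g^2_*)/2$. Then $|d_*|\le2$.

Fix a side state, and drop the subscript from $M$ and $x^i$. We have $(x^1)^TM=0$ and $Mx^2=0$. An optimal strategy $y$ of player 2 satisfies $My\le0$ and $(x^1)^TMy=0$, so $My=0$. Then $y-x^2$ is a multiple of $\mathbf 1$, which forces $y=x^2$. The same argument applies to player 1. Thus $(x^1,x^2)$ is the unique equilibrium of $M$.

The logit equilibrium $\pi_\tau$ of $M$ therefore tends to $(x^1,x^2)$ as $\tau\to0$, and
$$(\pi^1_\tau)^TM\pi^2_\tau=(\pi^1_\tau-x^1)^TM\pi^2_\tau=\tau(\pi^1_\tau-x^1)\cdot\log\pi^1_\tau=o(\tau).$$
The stage game at a side state differs from $(M,-M^T)$ only by constants. By Lemma 4, the target in (3) is
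$$\gamma\big((1-\eta)\hat v^i_\pm+\eta\hat v^i_o\big)+(-1)^{i+1}(\pi^1_{\tau_c})^TM\pi^2_{\tau_c}+\tau_c\varphi^i(\pi^i_c)+\mathsf e .$$
By Proposition 2, eventually $|\hat v^i_{s,k}|\le K\tau_k$, where $K$ does not depend on $\eta$. So the target eventually differs from $\gamma\hat v^i_\pm+\tau_c\varphi^i(x^i_\pm)$ by at most $(2K\eta+\varepsilon)\tau_k$. Here $\varepsilon>0$ can be made arbitrarily small by decreasing $\tau_*$.

Apply Lemma 2 to $|\hat v^i_\pm-\tau_c\varphi^i(x^i_\pm)/(1-\gamma)|$. The ratio of this quantity to $\tau_k$ has limit superior at most $(2K\eta+\varepsilon)/(1-\gamma)$. Fix $\eta$ and $\tau_*$ so that this bound is less than $\mu$ and $(K+1)\tau_*\le\mu^2$. The game is now specified, independently of the schedule.

From here on, $c$ counts visits to $o$. The stage game at $o$ is
$$Q^i[a,a']=a^T(J+\tau_cg^iI)a'+\tfrac\gamma2(\hat v^i_++\hat v^i_-),\qquad g^i=\frac{\gamma\zeta(\hat v^i_+-\hat v^i_-)}{4\tau_c}.$$
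Put $g=(g^1+g^2)/2$ and $d=(g^1-g^2)/2$. By Lemma 1, their increments are $\alpha_c\mathsf e$. Almost surely, for all large $c$,
$$1+\mu\le g\le1+3\mu,\qquad|d-d_*|\le\mu,\qquad\tau_c\le\mu^2,\qquad\max_{i,s}|\hat v^i_s|\le\mu^2.\tag{13}$$

### E.2 Reduction to two oscillators

Expand each local Q-vector at $o$ as
$$q^i[a]=\bar q^i+\tau\big(\theta^i\cdot a+\chi^ia[1]a[2]\big),\qquad\theta^i\in\mathbb R^2 .$$
By (10), $\chi^i$ is negligible and $\bar q^i=\frac\gamma2(\hat v^i_++\hat v^i_-)+\mathsf e$.

Let $\bar a^i$ be the mean action under $\pi^i$. Its first coordinate is $(t_1+t_2t_3)/(1+t_1t_2t_3)$, where $t_1,t_2,t_3$ are the hyperbolic tangents of $\theta^i[1],\theta^i[2],\chi^i$. The second coordinate is analogous. So for $|\chi^i|\le1$,
$$\bar a^i=\tanh\theta^i+O(|\chi^i||\theta^i|).\tag{14}$$
Equation (8) gives $\dot\theta^i=(J/\tau+g^iI)\bar a^{-i}-\theta^i$. Regroup the coordinates as
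$$z=(\theta^1[1],\theta^2[2]),\qquad w=(\theta^2[1],\theta^1[2]).$$
Let $h(z)=\log\cosh z[1]+\log\cosh z[2]$ and $\Sigma=\operatorname{diag}(1,-1)$. Omitting the error in (14), we obtain
$$\begin{aligned}\dot z&=\tau^{-1}J\nabla h(z)-z+(gI+d\Sigma)\nabla h(w),\\ \dot w&=\tau^{-1}J\nabla h(w)-w+(gI-d\Sigma)\nabla h(z).\end{aligned}\tag{15}$$
The omitted term is negligible along the iterates. We may therefore use (15) in place of (8) in Lemma 3.

We first confine the iterates to a small neighborhood of the origin. Let $E=h(z)+h(w)$. The terms with $1/\tau$ and with $d$ cancel in $\dot E$. Using $x\tanh x\ge\tanh^2x+\frac13\tanh^4x$, we get
$$\dot E=2g\,\nabla h(z)\cdot\nabla h(w)-z\cdot\nabla h(z)-w\cdot\nabla h(w)\le3\mu|\nabla E|^2-\tfrac1{12}|\nabla E|^4 .$$
Since $\log\cosh x=-\frac12\log(1-\tanh^2x)$, we have $E\le|\nabla E|^2$ whenever $|\nabla E|^2\le1/2$. Thus $E\ge72\mu$ implies $|\nabla E|^2\ge72\mu$, and then $\dot E\le-216\mu^2$. Define $\ell=\sqrt{2E}$. By Lemma 3 and the barrier principle, almost surely,
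$$\ell^2\le150\mu\quad\text{for all large }c.\tag{16}$$

### E.3 The frequencies lock

Let $f$ be a function of one or two planar variables, and let the rotation $e^{tJ}$ act on all of its variables at once. Write $\partial f$ for the derivative along this action and $\langle f\rangle$ for the average over it. Define
$$\mathcal If=\frac1{2\pi}\int_0^{2\pi}t\,(f-\langle f\rangle)\circ e^{tJ}\,dt .$$
Integration by parts gives $\partial\mathcal If=f-\langle f\rangle$. These operations preserve analyticity and do not lower the order of vanishing at the origin.

**Lemma 5.** *Near the origin there is an analytic change of variables $Z=z+O(|z|^3)$ that commutes with $J$, satisfies $|Z|^2=2h(z)$, and transforms $\dot z=J\nabla h(z)$ into $\dot Z=\Omega(|Z|^2)JZ$. Here $\Omega$ is analytic and $\Omega(0)=1$.*

*Proof.* The function $\psi(x)=\operatorname{sign}(x)\sqrt{2\log\cosh x}=x+O(x^3)$ is odd and analytic, and $\psi\psi'=\tanh$. Put $\tilde z=(\psi(z[1]),\psi(z[2]))$. Then $|\tilde z|^2=2h(z)$ and $\dot{\tilde z}=\Phi(\tilde z)J\tilde z$, where $\Phi=\psi'(z[1])\psi'(z[2])=1+O(|\tilde z|^2)$ is invariant under $J$.

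Let $\Omega=1/\langle1/\Phi\rangle$. It is analytic and rotation invariant, so it is an analytic function of $|\tilde z|^2$. Let $\vartheta=\mathcal I(\Omega/\Phi)$. Then $\vartheta=O(|\tilde z|^2)$, it is invariant under $J$, and $\partial\vartheta=\Omega/\Phi-1$. The variable $Z=e^{\vartheta(\tilde z)J}\tilde z$ satisfies $\dot Z=\Phi(1+\partial\vartheta)JZ=\Omega JZ$. ∎

Apply this change to both $z$ and $w$, obtaining $Z$ and $W$. For small $\mu$, it is valid on a neighborhood of the region (16). We have $\ell^2=|Z|^2+|W|^2$. With $\Omega_Z=\Omega(|Z|^2)$ and $\Omega_W=\Omega(|W|^2)$, the system (15) becomes
$$\begin{aligned}\dot Z&=\tau^{-1}\Omega_ZJZ-Z+(gI+d\Sigma)W+O(\ell^3),\\ \dot W&=\tau^{-1}\Omega_WJW-W+(gI-d\Sigma)Z+O(\ell^3).\end{aligned}\tag{17}$$
The remainders contain no factor $1/\tau$.

We next bound the frequency difference $(\Omega_Z-\Omega_W)/\tau$. Let $u=h(z)-h(w)=(|Z|^2-|W|^2)/2$, so that $|\Omega_Z-\Omega_W|\le C|u|$. By (15),
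$$\dot u=f:=-z\cdot\nabla h(z)+w\cdot\nabla h(w)+2d\,\nabla h(z)^T\Sigma\nabla h(w).$$
Regard $f$ as a function of $(Z,W)$. It vanishes to second order at the origin. Its last term changes sign under a quarter turn, because $\nabla h(Jz)=J\nabla h(z)$ and $J^T\Sigma J=-\Sigma$. That term therefore has average zero. The average of $z\cdot\nabla h(z)$ is an analytic function of $|Z|^2$ with slope one at zero. Hence
$$\langle f\rangle=-2u\,(1+O(\ell^2)).$$

Now set $U=u/\tau-\mathcal If/\Omega_Z$, so that $U=u/\tau+O(\ell^2)$. The terms of order $1/\tau$ in (17) leave $\Omega_Z$ unchanged. They change $\mathcal If/\Omega_Z$ at the rate
$$\tau^{-1}\big(f-\langle f\rangle+O(|u|\ell^2)\big).$$
The remaining terms change it at the rate $O(\ell^2)$. Therefore
$$\dot U=\tau^{-1}\big(\langle f\rangle+O(|u|\ell^2)\big)+O(\ell^2)=-2U\,(1+O(\ell^2))+O(\ell^2).$$
Apply Lemma 3 and the barrier principle to $U$ and to $-U$, using (16). We conclude that, for an absolute constant $C_1$, almost surely,
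$$|\Omega_Z-\Omega_W|\le C_1\mu\,\tau_c\quad\text{for all large }c.\tag{18}$$

### E.4 A repelling region of fixed size

Let $Y_\pm=Z\pm W$, so that $2\ell^2=|Y_+|^2+|Y_-|^2$. Define
$$G=|Y_+|^2-\tfrac12|Y_-|^2+\tfrac32\,\tau d_*\,Y_+^TJ\Sigma Y_- .$$
Under (13), $|G|\le3\ell^2$.

**Lemma 6.** *Wherever the inequalities (13), (16) and (18) hold and $G\le\mu^2$, we have $\dot G\ge2\mu\ell^2$.*

*Proof.* Put $\bar\Omega=(\Omega_Z+\Omega_W)/2=1+O(\ell^2)$ and $\lambda=(\Omega_Z-\Omega_W)/(2\tau)=O(\mu)$. By (17),
$$\begin{aligned}\dot Y_+&=\tau^{-1}\bar\Omega JY_++(g-1)Y_++(\lambda J-d\Sigma)Y_-+O(\ell^3),\\ \dot Y_-&=\tau^{-1}\bar\Omega JY_--(g+1)Y_-+(\lambda J+d\Sigma)Y_++O(\ell^3).\end{aligned}$$
Since $\partial(Y_+^TJ\Sigma Y_-)=2Y_+^T\Sigma Y_-$, it follows that
$$\dot G=2(g-1)|Y_+|^2+(g+1)|Y_-|^2+3\lambda Y_+^TJY_-+3(d_*-d)Y_+^T\Sigma Y_-+O(\ell^4+\tau\ell^2).$$
The two cross terms have absolute value at most $C\mu|Y_+||Y_-|\le\frac\mu2|Y_+|^2+C^2\mu|Y_-|^2$.

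If $G\le\mu^2$, then $|Y_+|^2\le2\mu^2+|Y_-|^2$, so $\ell^2\le\mu^2+|Y_-|^2$. With (16), this gives $\ell^4\le\mu^2\ell^2+150\mu|Y_-|^2$. Using (13), we conclude that for small $\mu$,
$$\dot G\ge\tfrac32\mu|Y_+|^2+(2-C\mu)|Y_-|^2-C\mu^2\ell^2\ge2\mu\ell^2 .\qquad∎$$

### E.5 The noise forces an exit

Let $G_c$ and $\ell_c$ be the values of $G$ and $\ell$ at the actual iterate.

**Lemma 7.** *Almost surely, $G_c>\mu^2$ for infinitely many $c$.*

*Proof.* Let $\mathcal A_c\in\mathcal F_c$ be the event that the following hold at visit $c$:

- the inequalities (13), (16) and (18);
- $|\chi^i|\le(\log c)^{-2}$ and $\|q^i_c\|_\infty\le\mu$ for both players;
- $G_c\le\mu^2$.

By §E.1–E.3, the first two conditions hold for all large $c$, almost surely. It therefore suffices to show that, for every sufficiently large deterministic $c_0$, the time $T=\inf\{c\ge c_0:\mathcal A_c\text{ fails}\}$ is almost surely finite. All estimates below hold uniformly on $\mathcal A_c$ for large $c$.

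*The increment of $G$.* Let $\theta=(\theta^1,\theta^2)$, and let $F$ be the vector field (15) in these coordinates. Then $|F|\le C\ell_c/\tau_c$. By (6), (7) and (14),
$$\theta_{c+1}-\theta_c=\alpha_c\big(F(\theta_c)+o(1)\ell_c\big)+\frac{\alpha_c}{\tau_{c+1}}\xi_c,\qquad\mathbb E[\xi_c\mid\mathcal F_c]=0 .$$
Here $\xi^i_c$ is the centered version of $a^i(r^i+\gamma\hat v^i_{s'}-q^i_c[a^i])/(4\pi^i_c[a^i])$, where $a^i$ is the sampled action and $s'$ is the next state. We have $4\pi^i_c[a]=1+O(\sqrt\mu)$, and $r^ia^i$ has mean zero under uniform play. So $\xi^i_c=r^ia^i+O(\sqrt\mu)$.

Along the step, the Hessian of $G$ is within $O(\sqrt\mu)$ of the Hessian of
$$G^0(\theta)=|\theta^1+\theta^2|^2-\tfrac12|\theta^1-\theta^2|^2 .$$
The number $G^0(r^1a^1,r^2a^2)$ equals $8$ when $a^1\perp a^2$, and it equals $0$ otherwise. Thus $\mathbb E[G^0(\xi_c)\mid\mathcal F_c]=4+O(\sqrt\mu)$.

Put $n_c=\alpha_c/\tau_c^2$. The explicit dependence of $G$ on $\tau$ contributes $O(\ell_c^2/c)$ to its increment. Taylor's formula and Lemma 6 give
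$$\mathbb E[G_{c+1}-G_c\mid\mathcal F_c]\ge\alpha_c(2\mu-o(1))\ell_c^2+\alpha_cn_c(4-C\sqrt\mu)\ge\mu\alpha_c(\ell_c^2+n_c).\tag{19}$$
We also have $|G_{c+1}-G_c|\le C(\ell_c\alpha_c/\tau_c+\alpha_c^2/\tau_c^2)$. Hence
$$|G_{c+1}-G_c|\le Cn_c,\qquad(G_{c+1}-G_c)^2\le C\alpha_cn_c(\ell_c^2+n_c).\tag{20}$$

*A submartingale with logarithmic range.* Let $\Psi=\operatorname{arsinh}$, let $\Gamma\ge3$ be a large constant, and set
$$x_c=\frac{G_c}{\Gamma n_c},\qquad L_c=\Psi(x_c).$$
Since $|\Psi''|\le\Psi'$, we have $|\Psi''(x)|\le e\,\Psi'(x_c)$ whenever $|x-x_c|\le1$. Since $|x\Psi'(x)|\le1$ and $n_{c+1}/n_c=1+O(1/c)$, replacing $n_{c+1}$ by $n_c$ changes $L_{c+1}$ by $O(1/c)$. So for large $\Gamma$, (19) and (20) give
$$\mathbb E[L_{c+1}-L_c\mid\mathcal F_c]\ge\Psi'(x_c)\,\frac{\alpha_c(\ell_c^2+n_c)}{\Gamma n_c}\Big(\mu-\frac C\Gamma\Big)-O(1/c).$$
Take $\Gamma\ge2C/\mu$. Because $|G_c|\le3\ell_c^2$, we have $\Psi'(x_c)\ge1/(1+|x_c|)\ge n_c/(n_c+\ell_c^2)$. Therefore, on $\mathcal A_c$ and for large $c$,
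$$\mathbb E[L_{c+1}-L_c\mid\mathcal F_c]\ge\frac{\mu\alpha_c}{4\Gamma}.$$
On $\{T>c_0\}$, we have $|L_c|=O(\log c)$ for $c_0\le c\le T$. Summing the drift up to the stopping time $T\wedge j$ yields
$$\mathbb P(T>j)\,\frac\mu{4\Gamma}\sum_{c=c_0}^{j-1}\alpha_c\le O(\log j).$$
The sum grows like $j^{1-\rho_\alpha}$, so $\mathbb P(T=\infty)=0$. ∎

### E.6 The iterates do not return

Apply Lemma 3 to $G$. This gives a sequence $X_c=G_c+\mathsf e$ whose increments tend to zero.

Suppose that $c$ is large and $\mu^2/4\le X_c\le3\mu^2/4$. Then $\mu^2/5\le G_c\le\mu^2$, so $\ell_c^2\ge\mu^2/15$. Lemmas 3 and 6 then give $X_{c+1}>X_c$. By Lemma 7, $X_c>3\mu^2/4$ infinitely often. It follows that $\liminf_cG_c\ge\mu^2/2$.

On the region (16), $G\le3\ell^2=6E\le6|\nabla E|^2$. Together with (14), this gives
$$\liminf_c\big(\|\bar a^1_c\|_1+\|\bar a^2_c\|_1\big)\ge\liminf_c|\nabla E|\ge\frac{\mu}{\sqrt{12}} .$$
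Starting from $o$, player $i$ can earn $\max_aa^TJ\bar a^{-i}=\|\bar a^{-i}\|_1$ in the first stage. She can then secure a continuation value of zero by following an equilibrium strategy. Hence
$$\liminf_k\operatorname{Gap}(\bar\pi_k)\ge\mu/4\qquad\text{almost surely.}$$
The choice of $\mu$ depends only on $\kappa$. This proves Theorem 1(b) with $\delta=\mu/4$. ∎

## F Proof of Corollary 1

(a) If both bonuses are constant, then $\kappa=0$ and Theorem 1(a) applies. Otherwise $\kappa>4$ for all $\gamma$ close enough to one, and Theorem 1(b) applies.

(b) The log-sum-exp bonus has oscillation $\log m$. The bonus of the maximum vanishes at the uniform distribution. It equals $\frac12\log(m-1)$ at the distribution with one entry $1/2$ and the remaining entries equal. If one player uses either backup, then
$$\kappa\ge\frac{\gamma\log(m-1)}{4(1-\gamma)},$$
which exceeds $4$ for large $m$.

(c) For $m=4$, every action set in the game of §4 has four elements, so mellowmax has the same oscillation as the log-sum-exp. The two cases give $\kappa\ge\frac92\log3>4$ and $\kappa\ge3\log4>4$, respectively. ∎
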